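\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\States}{\mathsf{States}}
\newcommand{\Final}{\mathtt{F}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Tab}{\mathsf{Tab}}
\newcommand{\Allow}{\mathsf{Allow}}
\newcommand{\Dist}{\mathit{Dist}}
\newcommand{\last}{\mathit{last}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\scal}[2]{\bigl\langle #1,\,#2\bigr\rangle}
\let\epsilon\varepsilon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Existence Proof for Equilibria under Imprecise Deviations
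in Terminal-Reward Concurrent Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite stochastic concurrent games with terminal rewards may have no Nash
equilibrium. Bouyer, Markey and Stan showed that they nevertheless have a
stationary equilibrium under $\epsilon$-imprecise deviations, for every
$\epsilon>0$. We give a short proof of this theorem in full generality. It
applies Brouwer's theorem to an explicit one-step map, leaves the arena
unchanged, and handles history-dependent deviations directly. By a separate
argument, we extend their \PSPACE\ algorithm for stationary equilibria with
payoff constraints to rewards of either sign and to any number of actions, for
games given by explicit rational tables.
\end{abstract}

\section{Introduction}

A system whose components pursue separate goals can be described as a
concurrent game on a finite graph. In each round the players choose actions
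simultaneously, and these choices determine the distribution of the next state.
In a terminal-reward game, they are paid when a final state is reached, and get
zero if the play goes on forever. Consider for instance the hide-or-run game, in
the version used in~\cite{BMS16}. Player~1 shoots or waits, and player~2 runs or
hides:
\[
\begin{array}{c|cc}
 & \text{run} & \text{hide}\\ \hline
\text{shoot} & (1,-1) & (-1,1)\\
\text{wait} & (-1,1) & \text{play again}
\end{array}
\]
By running with a small probability in each round, player~2 secures a payoff as
close to~$1$ as she likes, but none of her strategies secures~$1$. This zero-sum
game therefore has no Nash equilibrium. With three players, it is undecidable
whether a terminal-reward game has one~\cite{BMS14}.

This led Bouyer, Markey and Stan~\cite{BMS16} to \emph{equilibria under
$\epsilon$-imprecise deviations}, for which a deviation counts only if every
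strategy within distance~$\epsilon$ of it is profitable. Their main theorem is
that such equilibria always exist, and can be taken stationary. Their proof has
four stages. It first reduces to cycle-free games. It then forces termination by
bounding from below the probabilities of the actions that exit strong
components. Next it reduces to memoryless deviations, through an auxiliary
two-player game and the determinacy theorem of Liggett and Lippman~\cite{LL69}.
Finally it shows that the payoffs are continuous and that the constrained best
responses form convex sets, so that Kakutani's theorem applies.

In this paper we derive the same theorem from two short lemmas. We restrict all
players to strategies that play a uniformly random action with
probability~$\epsilon$ in each round. Every deviation, whatever memory it uses,
is within distance~$\epsilon$ of such a strategy, so no reduction to memoryless
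deviations is needed. Under such strategies the play almost surely reaches a
state where its reward is already determined (Lemma~\ref{lem:limit}); this takes
the place of cycle-free games, strong components and exiting actions. We then
take a fixed point in the strategies and in \emph{candidate} payoff vectors
together (Lemma~\ref{lem:fix}). The map looks only one round ahead, so we need
neither the continuity of the true payoffs nor any property of best responses in
the infinite game. Apart from elementary probability and convexity, the proof
uses only Brouwer's theorem.

Section~\ref{sec:computing}, which the existence proof does not use, revisits
the algorithm of~\cite{BMS16}. That algorithm decides in polynomial space
whether a stationary equilibrium meets given payoff constraints, provided that
rewards are non-negative and the number of actions is bounded. We remove both
assumptions.

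\smallskip\noindent
\textbf{Related work.}
The closest work is~\cite{BMS16}, which contains the only earlier proof that we
know of. We keep its plan of constraining the strategies before taking a fixed
point, and our first lemma contains the counterpart of its termination estimate.
Such estimates are standard for stopping games; see for
instance~\cite[Lemma~4]{BHT26}.

The other ingredients are classical too, and our contribution is to show that
they suffice. Games in which every action has a minimal probability are Selten's
perturbed games~\cite{Selten75}. Restrictions to completely mixed strategies
have long been used in terminal-reward games, also called recursive
games~\cite{FTV96,Vieille00}. Fink~\cite{Fink64} and
Takahashi~\cite{Takahashi64} obtained stationary equilibria of discounted games
from one-step optimality conditions, and the joint fixed point in strategies and
values follows Takahashi. Proofs of their result from Brouwer's theorem appear
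in~\cite{DLMWY21,FHHH21}. Our projection map is the usual one for variational
inequalities~\cite[Chapter~I]{KS80}, and is applied to Nash equilibria
in~\cite{GPS93}. In Section~\ref{sec:computing}, we simplify the auxiliary game
of~\cite{BMS16} and combine it with an encoding due to Ummels and
Wojtczak~\cite{UW11}.

\section{Definitions}

We use the model of~\cite{BMS16}. For a finite set~$A$, let
$\Dist(A)\subseteq\R^A$ be the set of probability distributions on~$A$. We
identify $a\in A$ with the Dirac distribution at~$a$, and write
$\langle\cdot,\cdot\rangle$ for the scalar product of~$\R^A$.

\subsection{Concurrent games}

\begin{definition}
A \emph{stochastic concurrent game with terminal rewards}~$\calG$ consists of
\begin{itemize}
\item finite non-empty sets $\States$, $\Agt$ and $\Act$ of states, players and
  actions;
\item a non-empty set $\Allow_i(s)\subseteq\Act$ for each player~$i$ and
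  state~$s$;
\item a transition table $\Tab\colon\States\times\Act^\Agt\to\Dist(\States)$;
\item for each player~$i$, a function $\nu_i\colon\Final\to\R$ on the
  set~$\Final$ of \emph{final} states, namely the states~$s$ with $\Tab(s,A)=s$
  for all $A\in\Act^\Agt$.
\end{itemize}
The \emph{reward}~$\phi_i$ of a run in $\States^\omega$ is $\nu_i(f)$ if $f$ is
the first final state that it visits, and $0$ if it visits none.
\end{definition}

We set $\nu_i(s)=0$ for $s\notin\Final$. For a tuple
$\delta=(\delta_j)_{j\in\Agt}$ of distributions on actions, we let
\[
\Tab(s,\delta)=\sum_{A\in\Act^\Agt}\Bigl(\prod_{j\in\Agt}\delta_j(A_j)\Bigr)
\Tab(s,A).
\]
This expression is linear in each~$\delta_j$. For $v\in\R^\States$, the number
$\scal{\Tab(s,\delta)}{v}$ is the expectation of~$v$ at the next state.
Appending $[i/x]$ to a tuple replaces its $i$-th component with~$x$.

\subsection{Strategies and outcomes}

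A \emph{strategy}~$\sigma_i$ of player~$i$ maps each history $h\in\States^+$,
with last state $\last(h)$, to a distribution
$\sigma_i(h)\in\Dist(\Allow_i(\last(h)))$. It is \emph{stationary} if
$\sigma_i(h)$ depends only on $\last(h)$, and \emph{pure memoryless} if moreover
all its values are Dirac distributions. We write $\mathbb S_i$ for the set of
all strategies of player~$i$, and $M_i$ for the pure memoryless ones. Convex
combinations of strategies are taken history by history.

A \emph{profile} $\sigma=(\sigma_i)_{i\in\Agt}$ and a state~$s_0$ define a random
run $X_0X_1\dots$ as follows: $X_0=s_0$, and given $X_0\dots X_n=h$, the state
$X_{n+1}$ has distribution $\Tab(\last(h),\sigma(h))$. We write
$\pr^\sigma(\cdot\mid s_0)$ and $\Esp^\sigma(\cdot\mid s_0)$ for the
corresponding probability and expectation.

\subsection{Equilibria under imprecise deviations}

For $\alpha,\beta\in\mathbb S_i$, let
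$d(\alpha,\beta)=\sup_h\max_a|\alpha(h)(a)-\beta(h)(a)|$.

\begin{definition}[\cite{BMS16}]\label{def:eq}
A profile~$\sigma$ is an \emph{equilibrium under $\epsilon$-imprecise
deviations} from~$s_0$ if, for every player~$i$ and every
$\sigma'_i\in\mathbb S_i$, some $\sigma''_i\in\mathbb S_i$ satisfies
\[
d(\sigma'_i,\sigma''_i)\le\epsilon
\qquad\text{and}\qquad
\Esp^{\sigma[i/\sigma''_i]}(\phi_i\mid s_0)\le\Esp^{\sigma}(\phi_i\mid s_0).
\]
\end{definition}

Since $d\le1$, all values $\epsilon\ge1$ give the same notion, and we assume
$0<\epsilon\le1$ in the proofs. For all $\alpha,\beta\in\mathbb S_i$ we have
\begin{equation}\label{eq:close}
d\bigl(\alpha,(1-\epsilon)\alpha+\epsilon\beta\bigr)
=\epsilon\,d(\alpha,\beta)\le\epsilon .
\end{equation}

\section{Existence of equilibria under imprecise deviations}

This section gives the new proof of the main theorem of~\cite{BMS16}.

\begin{theorem}\label{thm:main}
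For every stochastic concurrent game with terminal rewards and every
$\epsilon>0$, there is a stationary profile that is an equilibrium under
$\epsilon$-imprecise deviations from every state.
\end{theorem}

We fix the game and $\epsilon\in(0,1]$ throughout the section.

\subsection{Trembling strategies and settled states}

Let $u_i$ be the stationary strategy that plays uniformly over $\Allow_i(s)$ in
each state~$s$, and let $u=(u_i)_{i\in\Agt}$. The set
\[
D_{i,s}=\bigl\{(1-\epsilon)\delta+\epsilon\,u_i(s)\ \big|\
\delta\in\Dist(\Allow_i(s))\bigr\}\subseteq\R^{\Allow_i(s)}
\]
is non-empty, compact and convex. Call a profile~$\tau$, stationary or not,
\emph{trembling} if $\tau_i(h)\in D_{i,\last(h)}$ for all $i$ and~$h$.

Draw an \emph{edge} $s\to t$ when $\Tab(s,u(s))(t)>0$, that is, when some tuple
of allowed actions can lead from $s$ to~$t$. Under any profile, the run almost
surely follows edges. Call a state \emph{settled} if it is final or has no path
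to a final state, and let $T$ be the set of settled states. Two properties are
immediate:
\begin{itemize}
\item[(a)] every state has a path to~$T$, possibly of length zero;
\item[(b)] if $s\in T$ and $s\to t$, then $t\in T$ and $\nu_i(t)=\nu_i(s)$ for
  all~$i$.
\end{itemize}
Let $K=\max_{i,s}|\nu_i(s)|$. The candidate payoff vectors of player~$i$ form
the non-empty compact convex set
\[
V_i=\bigl\{v\in[-K,K]^\States\ \big|\ v(s)=\nu_i(s)\text{ for all }s\in T\bigr\}.
\]

\begin{lemma}\label{lem:limit}
For every trembling profile~$\tau$, player~$i$, vector $v\in V_i$ and
state~$s_0$,
\[
\Esp^\tau(\phi_i\mid s_0)=\lim_{n\to\infty}\Esp^\tau\bigl(v(X_n)\mid s_0\bigr).
\]
\end{lemma}

\begin{proof}
If $h$ ends in~$s$, then $\Tab(s,\tau(h))\ge\epsilon^{|\Agt|}\,\Tab(s,u(s))$
pointwise. So there is $p\in(0,1]$ such that, after any history, each edge
leaving the current state is taken with probability at least~$p$. Let
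$m=|\States|$. By (a) and~(b), after any history the run is in~$T$ $m$~steps
later with probability at least~$p^m$. Hence
$\pr^\tau(X_{km}\notin T\mid s_0)\le(1-p^m)^k$ for all~$k$, and the run almost
surely visits~$T$.

Let $t$ be the first settled state visited. By~(b), $v(X_n)=\nu_i(t)$ from then
on. This number is the reward of the run: either $t$ is final, or no final state
is ever visited and $\nu_i(t)=0$. Thus $v(X_n)\to\phi_i$ almost surely, and the
lemma follows by bounded convergence.
\end{proof}

\subsection{A one-step fixed point}

Let $D$ be a non-empty compact convex subset of a Euclidean space. Brouwer's
theorem~\cite{Brouwer11} states that every continuous map $D\to D$ has a fixed
point. Recall also that the point $\pi_D(y)$ of~$D$ nearest to~$y$ depends
continuously on~$y$, and that
\begin{equation}\label{eq:proj}
\scal{y-\pi_D(y)}{\delta-\pi_D(y)}\le0\qquad\text{for all }\delta\in D
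\end{equation}
(see for instance~\cite[Chapter~I]{KS80}).

\begin{lemma}\label{lem:fix}
There are a stationary trembling profile~$\sigma$ and vectors $v_i\in V_i$ such
that, for every player~$i$, state~$s$ and $\delta\in D_{i,s}$,
\begin{equation}\label{eq:onestep}
\scal{\Tab(s,\sigma(s)[i/\delta])}{v_i}\le v_i(s),
\qquad\text{with equality if }\delta=\sigma_i(s).
\end{equation}
\end{lemma}

\begin{proof}
Given $(\sigma,v)\in\prod_{i,s}D_{i,s}\times\prod_iV_i$, define
$q_{i,s}\in\R^{\Allow_i(s)}$ by
$q_{i,s}(a)=\scal{\Tab(s,\sigma(s)[i/a])}{v_i}$. By linearity, the left-hand
side of~\eqref{eq:onestep} is $\scal{q_{i,s}}{\delta}$. Consider the map
$(\sigma,v)\mapsto(\hat\sigma,\hat v)$ given by
\[
\hat\sigma_i(s)=\pi_{D_{i,s}}\bigl(\sigma_i(s)+q_{i,s}\bigr),
\qquad
\hat v_i(s)=\scal{q_{i,s}}{\sigma_i(s)}.
\]
It is continuous, since $q_{i,s}$ is polynomial in $(\sigma,v)$. The number
$\hat v_i(s)$ is an average of~$v_i$ over the successors of~$s$. It therefore
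lies in $[-K,K]$, and by~(b) it equals $\nu_i(s)$ when $s\in T$. So the map
sends its domain to itself, and has a fixed point by Brouwer's theorem. At that
point, \eqref{eq:proj} with $y=\sigma_i(s)+q_{i,s}$ gives
$\scal{q_{i,s}}{\delta}\le\scal{q_{i,s}}{\sigma_i(s)}=v_i(s)$ for all
$\delta\in D_{i,s}$.
\end{proof}

\subsection{Proof of the existence theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\sigma$ and $(v_i)_i$ from Lemma~\ref{lem:fix}. Given a state~$s_0$, a
player~$i$ and any $\sigma'_i\in\mathbb S_i$, put
\[
\sigma''_i=(1-\epsilon)\sigma'_i+\epsilon\,u_i .
\]
Then $d(\sigma'_i,\sigma''_i)\le\epsilon$ by~\eqref{eq:close}, and
$\sigma[i/\sigma''_i]$ is trembling. Under this profile, \eqref{eq:onestep} with
$\delta=\sigma''_i(h)$ says that the expectation of $v_i(X_{n+1})$ given
$X_0\dots X_n=h$ is at most $v_i(X_n)$. So the expectation of $v_i(X_n)$ is
non-increasing in~$n$. Under~$\sigma$ it is constant, by the equality case
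of~\eqref{eq:onestep}. Applying Lemma~\ref{lem:limit} to both profiles yields
\[
\Esp^{\sigma[i/\sigma''_i]}(\phi_i\mid s_0)\ \le\ v_i(s_0)\ =\
\Esp^{\sigma}(\phi_i\mid s_0).\qedhere
\]
\end{proof}

\begin{example}
In the hide-or-run game, let player~1 shoot with probability~$x$ and player~2
run with probability~$y$ in each round. The profile is trembling when
$x,y\in[\epsilon/2,1-\epsilon/2]$. Player~1 then receives $2/(1/x+1/y-1)-1$,
which is strictly increasing in both $x$ and~$y$. The equilibrium produced by
the proof is thus $x=1-\epsilon/2$ and $y=\epsilon/2$.
\end{example}

\begin{remark}
The proof is unchanged if histories also record the actions played. Measuring
the distance between distributions in another norm only rescales~$\epsilon$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also holds when the reward of each player is an arbitrary
real function~$\psi_i$ of the set of states visited infinitely often, as with
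B\"uchi, parity or Muller objectives. Take for~$T$ the union of the bottom
strongly connected components of the edge relation, with $\nu_i=\psi_i(C)$ on
each such component~$C$ and $\nu_i=0$ elsewhere. Properties (a) and~(b) still
hold. The estimate in Lemma~\ref{lem:limit}, applied with a single state of~$C$
as the target, shows that a run entering~$C$ almost surely visits each state
of~$C$ infinitely often, and so has reward~$\psi_i(C)$. The rest of the proof is
the same.
\end{remark}

\section{Computing stationary equilibria under imprecise deviations}
\label{sec:computing}

An equilibrium need not be trembling, so payoff constraints call for a
description of \emph{all} stationary equilibria. We obtain one by replacing the
uniform noise~$u_i$ with an arbitrary stationary strategy.

Since final states are sinks, $\phi_i$ is the limit of the averages
$\frac1n\sum_{k<n}\nu_i(X_k)$. By bounded convergence, this limit commutes with
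expectation. We may thus treat terminal rewards as mean payoffs. This section
relies on three published results.
\begin{itemize}
\item[(R1)] A finite two-player zero-sum turn-based stochastic game with mean
  payoff has a saddle point in pure memoryless strategies~\cite{LL69}.
\item[(R2)] Consider a finite Markov decision process with transition
  distributions $P(s,a)$ and state rewards~$r$. Its maximal expected mean payoff
  from~$s_0$ is attained by a pure memoryless strategy. It is at most~$c$ if and
  only if there are real vectors $g,b$ with $g(s_0)\le c$ such that
  \[
  g(s)\ge\scal{P(s,a)}{g}
  \qquad\text{and}\qquad
  g(s)+b(s)\ge r(s)+\scal{P(s,a)}{b}
  \]
  for every state~$s$ and every action~$a$ allowed
  in~$s$~\cite[Chapter~9]{Puterman94}. We write $\LP(P,r,c)$ for this
  existential formula.
\item[(R3)] The existential theory of the reals is in \PSPACE~\cite{Canny88}.
\end{itemize}

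\begin{lemma}\label{lem:char}
Let $0<\epsilon\le1$, let $\sigma$ be a stationary profile and let $s_0$ be a
state. For $\alpha,\beta\in\mathbb S_i$, put
\[
U_i(\alpha,\beta)=
\Esp^{\sigma[i/(1-\epsilon)\alpha+\epsilon\beta]}(\phi_i\mid s_0).
\]
Then $\sigma$ is an equilibrium under $\epsilon$-imprecise deviations from~$s_0$
if and only if each player~$i$ has a stationary strategy~$\beta_i$ such that
$U_i(\alpha,\beta_i)\le\Esp^\sigma(\phi_i\mid s_0)$ for all
$\alpha\in\mathbb S_i$.
\end{lemma}

\begin{proof}
The condition is sufficient by~\eqref{eq:close}. For the converse, fix~$i$ and
consider the following turn-based game. In state~$s$, a coin gives the move to a
maximizer with probability $1-\epsilon$, and to a minimizer otherwise. The mover
picks $a\in\Allow_i(s)$, and the next state is drawn from
$\Tab(s,\sigma(s)[i/a])$. Both steps of the round carry the reward~$\nu_i(s)$.

Either player can follow a strategy of~$\mathbb S_i$ by ignoring past coin
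tosses, and the pair $(\alpha,\beta)$ then has mean payoff $U_i(\alpha,\beta)$.
The pure memoryless strategies of either player are those of~$M_i$. So (R1)
provides $\alpha_i,\beta_i\in M_i$ such that
\begin{equation}\label{eq:saddle}
U_i(\alpha,\beta_i)\le U_i(\alpha_i,\beta)
\qquad\text{for all }\alpha,\beta\in\mathbb S_i .
\end{equation}
Suppose that $\sigma$ is an equilibrium, and let $\sigma''_i$ be given by
Definition~\ref{def:eq} for the deviation~$\alpha_i$. After each history~$h$,
the distribution $\sigma''_i(h)$ gives probability at least $1-\epsilon$ to the
action~$\alpha_i(h)$. Hence $\sigma''_i=(1-\epsilon)\alpha_i+\epsilon\beta$ for
some $\beta\in\mathbb S_i$. For this~$\beta$, the right-hand side
of~\eqref{eq:saddle} is at most $\Esp^\sigma(\phi_i\mid s_0)$.
\end{proof}

\begin{theorem}\label{thm:pspace}
The following problem is in \PSPACE. The input consists of a stochastic
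concurrent game with rational terminal rewards and an explicitly listed rational
transition table, a state~$s_0$, a rational $\epsilon>0$, and rationals
$x_i,y_i$ for $i\in\Agt$. The question is whether some stationary
equilibrium~$\sigma$ under $\epsilon$-imprecise deviations from~$s_0$ satisfies
$x_i\le\Esp^\sigma(\phi_i\mid s_0)\le y_i$ for all~$i$.
\end{theorem}

\begin{proof}
Assume $\epsilon\le1$. Introduce real variables for two stationary profiles
$\sigma$ and~$\beta$, with the linear constraints that make them profiles, and a
variable~$c_i$ for each player. Define a Markov chain~$P$, viewed as a decision
process with one action, and decision processes~$P_i$ by
\[
P(s)=\Tab(s,\sigma(s)),\qquad
P_i(s,a)=\Tab\bigl(s,\sigma(s)[i/(1-\epsilon)a+\epsilon\beta_i(s)]\bigr)
\quad\text{for }a\in\Allow_i(s).
\]
Their entries are polynomials in the variables, of size polynomial in the input.
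Consider the sentence
\[
\exists\sigma,\beta,c.\ \bigwedge_{i\in\Agt}\Bigl(
x_i\le c_i\le y_i\ \wedge\ \LP(P,\nu_i,c_i)\ \wedge\ \LP(P,-\nu_i,-c_i)\
\wedge\ \LP(P_i,\nu_i,c_i)\Bigr).
\]
By~(R2), the first two $\LP$ formulas together say that
$c_i=\Esp^\sigma(\phi_i\mid s_0)$, and the third says that
$U_i(\alpha,\beta_i)\le c_i$ for all $\alpha\in\mathbb S_i$. By
Lemma~\ref{lem:char}, the sentence holds exactly on positive instances. It is
existential and can be written in polynomial time, so (R3) applies.
\end{proof}

\begin{remark}
Without the bounds $x_i,y_i$, the sentence is always true, by
Theorem~\ref{thm:main}. We can add interval constraints on the coordinates
of~$\sigma$ and bisect them in turn, each time keeping a half for which the
sentence remains true. This locates a stationary equilibrium within $2^{-k}$ in
every coordinate, in space polynomial in $k$ and the size of the input.
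\end{remark}

\end{document}
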